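# THE NUMBER OF MULTIPLIERS IN MIXED-INTEGER QUASI-CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** When a quasi-convex function is minimized subject to convex inequalities, one nonnegative combination of the inequalities can take the place of all of them. Luenberger [1] proved this for objectives that are upper semicontinuous along lines and inequalities that have a strict solution. Such combinations are now called surrogate constraints [2], and the constraint qualification has since been weakened to a necessary and sufficient one [3], [4]. If some variables are integers, one combination is not enough and several are used [5], [6]. This paper bounds their number for problems with $n$ continuous and $d$ integer variables.

The main result, Theorem 1, keeps the semicontinuity assumption of [1] and requires no boundedness or closedness. Consider the continuous problems obtained by confining the integer variables to an affine subspace spanned by lattice points. If $k$ multipliers serve on each such subspace, for all objectives of this class, then $k2^d$ serve for the mixed problem. The theorem of [1] is the case $d=0$, $k=1$. It follows that, for these objectives, $2^d$ multipliers suffice for almost every right-hand side, with no constraint qualification (Theorem 2).

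Both regularity conditions of [1] can be discarded when $n\ge1$ and the constraints are finitely many lower semicontinuous convex inequalities. Then $\max\{n2^d,(n+1)(2^d-1)\}$ multipliers suffice, and $n2^d$ suffice if the domain is bounded (Theorem 3). The numbers $k2^d$, $2^d$ and $n2^d$ cannot be lowered (Theorem 5). Thus the worst case without regularity is exactly $n2^d$ for bounded problems, and also for unbounded ones when $n\ge 2^d-1$. For unbounded problems with smaller $n$ a gap remains between the upper and lower bounds. All of this is proved for a general discrete set, with its Helly number in place of $2^d$.

The closest earlier results involve both boundedness and strict feasibility. Baes, Oertel and Weismantel [7] gave optimality conditions with at most $2^d$ multiplier vectors for convex objectives, under compactness and a Slater condition at each feasible integer point. The count $2^d$ in that case is essentially theirs. Santana and Dey [8] obtained $2^d$ aggregated inequalities for pure integer conic problems under a boundedness assumption, and showed that an unbounded problem may admit no finite number. Certificates of size bounded by a Helly number appear in [9]. Without regularity, the mixed-integer Helly theorem [10], [11] shows that a feasible problem is determined by $(n+1)2^d-1$ of its constraints. The bound of Theorem 3 is smaller whenever $n,d\ge1$.

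**2. Convex sets and discrete sets.** Points of $R^n\times R^d$ are written $w=(x,y)$. Let $P\ne R^m$ be a closed convex cone in $R^m$ with an interior point $e$. We write $z\le z_1$ if $z_1-z\in P$, and $z<z_1$ if $z_1-z\in\operatorname{int}P$. A *multiplier* is a vector $\lambda$ with $\lambda'e=1$ and $\lambda'z\ge0$ for all $z\in P$. Multipliers exist, and they are positive on $\operatorname{int}P$. In the *scalar case* $P$ is the nonnegative orthant and $e=(1,\dots,1)$.

Throughout, $\Omega\subset R^n\times R^d$ is convex, and $G=(g_1,\dots,g_m)$ is a mapping from $\Omega$ into $R^m$ that is convex with respect to this ordering. The first lemma is the classical theorem of the alternative [12].

LEMMA 1. *Let $V\subset\Omega$ be convex and let $t$ be real. If $G(w)<te$ has no solution in $V$, there is a multiplier $\lambda$ with $\lambda'G\ge t$ on $V$.*

*Proof.* We may suppose $V$ nonempty. The convex set $G(V)-te+P$ does not meet the cone $-\operatorname{int}P$. Hence some $\lambda\neq0$ is nonnegative on the first set and nonpositive on the second. Then $\lambda$ is nonnegative on $P$ and $\lambda'e>0$, so $\lambda$ can be normalized.

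Let $S\subset R^d$ be nonempty and *discrete*, meaning that its bounded subsets are finite. Its *Helly number* $h$ is the least integer with the following property: if finitely many convex sets have no common point in $S$, then at most $h$ of them already have none. We assume that $h$ is finite. Doignon's theorem [13] states that $h=2^d$ for $S=Z^d$. For $d=0$ we have $h=1$.

The next lemma is a variant, for sets that need not be open or closed, of the known bound on the number of facets of a maximal $S$-free set [14].

LEMMA 2. *If $Q\subset R^d$ is convex and does not meet $S$, then $S$ is a union of sets $S_1,\dots,S_h$ whose convex hulls do not meet $Q$.*

*Proof.* We may suppose $Q$ nonempty. For nonempty finite sets $F\subset S$ and $E\subset Q$, let $K(F,E)$ consist of the maps $c:S\to\{1,\dots,h\}$ such that
$$\operatorname{conv}(F\cap c^{-1}(j))\cap\operatorname{conv}E=\emptyset,\qquad j=1,\dots,h.$$
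This set is closed in the compact space $\{1,\dots,h\}^S$, and it shrinks as $F$ and $E$ grow.

It is also nonempty. Each of the finitely many points of $S\cap\operatorname{conv}F$ lies in an open half-space that misses $\operatorname{conv}E$. The complements of these half-spaces, together with $\operatorname{conv}F$, have no common point in $S$. Hence at most $h$ of the half-spaces cover $F$, and we may label each point of $F$ by one that contains it.

By compactness some $c$ belongs to every $K(F,E)$. Put $S_j=c^{-1}(j)$. A point $q\in Q\cap\operatorname{conv}S_j$ would lie in the hull of a finite set $F\subset S_j$, contrary to $c\in K(F,\{q\})$.

**3. The multiplier theorem.** Let $f$ be a real quasi-convex function on $\Omega$. We study the problem
$$\text{minimize}\quad f(w)\quad\text{subject to}\quad G(w)\le0,\quad w\in\Omega,\quad y\in S,\tag{1}$$
whose infimum, possibly infinite, is denoted by $\mu_0$. Multipliers $\lambda_1,\dots,\lambda_K$ are called *exact* if the problem
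$$\text{minimize}\quad f(w)\quad\text{subject to}\quad \lambda_j'G(w)\le0\ \ (1\le j\le K),\quad w\in\Omega,\quad y\in S,\tag{2}$$
also has infimum $\mu_0$. In that case every solution of (1) solves (2).

Put $U=\{w\in\Omega:f(w)<\mu_0\}$. For a finite set $M$ of multipliers define the convex set
$$C(M)=\{y:\ \exists x\text{ such that }(x,y)\in U\text{ and }\lambda'G(x,y)\le0\text{ for all }\lambda\in M\}.\tag{3}$$
We say that $M$ *removes* $y$ if $y\notin C(M)$. The multipliers in $M$ are exact if and only if $M$ removes every point of $S$.

Let $S_0$ be the set of $y\in S$ that occur in points of $\Omega$. A *flat* is the affine hull of a nonempty subset of $S_0$. For a flat $L$ put $\Omega_L=\{w\in\Omega:y\in L\}$; integrality is not imposed in $\Omega_L$. A set $V\subset\Omega_L$ is *open along lines* if, whenever $w\in V$ and $w_1\in\Omega_L$, the point $(1-\alpha)w+\alpha w_1$ is in $V$ for all small $\alpha>0$.

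Let $k\ge1$. The flat $L$ is said to have *order at most $k$* if one of the following holds.

(A) For every convex $V\subset\Omega_L$ that is open along lines and contains no solution of $G\le0$, there are $k$ multipliers whose inequalities $\lambda_j'G\le0$ have no common solution in $V$.

(B) There is an $\epsilon>0$ such that $G(w)<\epsilon e$ has no solution $w\in\Omega$ with $y\in L\cap S$.

Our regularity conditions are these:

(i) The restriction of $f$ to each segment in $\Omega$ is upper semicontinuous.

(ii) Each point of $S_0$, and each flat spanned by an infinite subset of $S_0$, has order at most $k$.

THEOREM 1. *If* (i) *and* (ii) *hold, problem* (1) *has $kh$ exact multipliers. In particular it has $k2^d$ when $S=Z^d$.*

*Proof.* Call a nonempty set of at most $k$ multipliers a *block*. We first show that for every $R\subset S_0$ there are finitely many blocks such that each point of $R$ is removed by one of them. Note that, by (i), the convex set $U\cap\Omega_L$ is open along lines for every flat $L$.

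Suppose $R$ is finite. It is enough to treat a single point $y$, so let $L=\{y\}$. By the definition of $\mu_0$, the set $U\cap\Omega_L$ contains no solution of $G\le0$. If (A) holds, it supplies a block that removes $y$. If (B) holds, Lemma 1 gives a multiplier with $\lambda'G\ge\epsilon$ on $\Omega_L$, and this removes $y$.

For infinite $R$ we use induction on the dimension of its affine hull $L$. This dimension is positive, and $L$ satisfies (A) or (B).

Suppose $L$ satisfies (B). The convex set
$$Q=\{y:\ \exists x\text{ such that }(x,y)\in\Omega_L,\ G(x,y)<\epsilon e\}$$
does not meet $S$. Take $S_1,\dots,S_h$ from Lemma 2. The convex set $\{w\in\Omega_L:y\in\operatorname{conv}S_j\}$ contains no solution of $G<\epsilon e$. By Lemma 1 there is a multiplier with $\lambda_j'G\ge\epsilon$ on this set, and it removes every point of $R\cap S_j$.

Suppose instead that $L$ satisfies (A). Now let
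$$Q=\{y:\ \exists x\text{ such that }(x,y)\in U\cap\Omega_L,\ G(x,y)\le0\}.$$
This set is convex, and it does not meet $S$ by the definition of $\mu_0$. If $Q$ is empty, (A) applied to $U\cap\Omega_L$ gives one block that removes all of $L$.

Otherwise take $S_1,\dots,S_h$ from Lemma 2, and consider any nonempty set $R_j=R\cap S_j$. The sets $\operatorname{conv}R_j$ and $Q$ are disjoint nonempty convex subsets of $L$. Hence there is a nonconstant affine function $\ell_j$ on $L$ with $\ell_j\ge0$ on $R_j$ and $\ell_j\le0$ on $Q$. The set
$$V_j=\{w\in U\cap\Omega_L:\ell_j(y)>0\}$$
is convex and open along lines. It contains no solution of $G\le0$, since such a solution would have $y\in Q$. By (A), one block removes every $y\in R_j$ with $\ell_j(y)>0$. The other points of $R_j$ lie in the hyperplane $\ell_j=0$ of $L$. They form either a finite set or a set spanning a flat of smaller dimension, so finitely many further blocks remove them. This completes the induction.

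Now take $R=S_0$, and observe that every block removes the points of $S\setminus S_0$. We have obtained finitely many blocks whose convex sets $C(M)$ have no common point in $S$. At most $h$ of these sets already have none. The union of the corresponding blocks removes all of $S$ and has at most $kh$ members.

Condition (A) concerns a continuous problem. It says precisely that minimization over $\Omega_L$ subject to $G\le0$ has $k$ exact multipliers for every quasi-convex objective satisfying (i). One direction follows by taking $V$ to be the strict level set at the optimal value. The other follows by taking the objective equal to $0$ on $V$ and $1$ elsewhere. Thus for $d=0$ condition (ii) is necessary as well as sufficient for the conclusion to hold for all such objectives. For $d>0$, any qualification that secures this continuous property may be used, and it may differ from flat to flat. Two such qualifications follow; the argument for the first is that of [1].

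LEMMA 3. *A flat $L$ satisfies* (A) *with $k=1$ in each of the following cases:*

(a) *$G(w_1)<0$ for some $w_1\in\Omega_L$;*

(b) *we are in the scalar case, $\Omega=R^n\times R^d$, and $G$ is affine.*

*Proof.* Let $V$ be a nonempty set as in (A).

In case (a), Lemma 1 gives a multiplier with $\lambda'G\ge0$ on $V$. Suppose $\lambda'G(w)=0$ for some $w\in V$. For small $\alpha>0$ the point $(1-\alpha)w+\alpha w_1$ is in $V$, and the value of $\lambda'G$ there is at most $\alpha\lambda'G(w_1)<0$. This is impossible, so $\lambda'G>0$ on $V$.

In case (b), $\Omega_L$ is an affine space and $V$ is open in it. If $G\le0$ has no solution in $\Omega_L$, Farkas' lemma gives a multiplier with $\lambda'G>0$ on $\Omega_L$. Otherwise some affine function $\ell$ on $\Omega_L$ is positive on $V$ and nonpositive on the solution set. The affine form of Farkas' lemma gives $\nu\ge0$ with $\ell\le\nu'G$ on $\Omega_L$. Then $\nu'G>0$ on $V$, and we normalize $\nu$.

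COROLLARY. *Assume* (i). *Problem* (1) *has $h$ exact multipliers if each flat $L$ either contains the $y$-component of a solution of $G<0$ or satisfies* (B). *It also has $h$ exact multipliers in case* (b) *of Lemma 3, with arbitrary real coefficients.*

For $d=0$ the first assertion contains Theorem 1 of [1]. It also covers the compact situation mentioned in §1. Indeed, in the scalar case let $\Omega$ be closed, let the $g_i$ be lower semicontinuous, and let $\{G\le0\}$ be nonempty and bounded. Then $\{G\le e\}$ is compact, so every flat that carries no feasible point of (1) satisfies (B). It is then enough to have a strict solution over each feasible $y\in S$.

The hypothesis of the corollary holds for most right-hand sides.

THEOREM 2. *There is a set $N\subset R^m$, depending only on $\Omega$, $G$, $P$ and $S$, with the following properties. It has Lebesgue measure zero and meets each line parallel to $e$ in at most countably many points. If $b\notin N$, then problem* (1) *with $G-b$ in place of $G$ has $h$ exact multipliers for every quasi-convex $f$ satisfying* (i).

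*Proof.* There are at most countably many flats, since each is spanned by at most $d+1$ points of $S$. For each flat let $\Gamma_L=G(\Omega_L)+P$, and let $N$ be the union of the boundaries of these sets. For $t>0$ we have $\operatorname{cl}\Gamma_L+te\subset\operatorname{int}\Gamma_L$. Hence a line parallel to $e$ meets each boundary at most once, and $N$ is null by Fubini's theorem.

Let $b\notin N$ and let $L$ be a flat. If $b\in\operatorname{int}\Gamma_L$, then $b-\epsilon e\in\Gamma_L$ for some $\epsilon>0$, so $G-b<0$ has a solution in $\Omega_L$. Otherwise $b\notin\operatorname{cl}\Gamma_L$. Then $b+\epsilon e\notin\Gamma_L$ for some $\epsilon>0$, which gives (B) for $G-b$. The corollary now applies.

**4. Problems without regularity.** In this section neither (i) nor (ii) is assumed. We work in the scalar case with $n\ge1$, and we suppose that each $g_i$ is lower semicontinuous on $\Omega$. The set $\Omega$ need not be closed.

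LEMMA 4. *Fix $y\in R^d$ and let $\Omega_y$ be the section of $\Omega$ over $y$. Let $V\subset\Omega_y$ be convex and contain no solution of $G\le0$. Then there are a set $I$ of at most $n+1$ indices and at most $n$ multipliers, vanishing outside $I$, whose inequalities $\lambda_j'G\le0$ have no common solution in $V$.*

*Proof.* We may suppose $V$ nonempty. Regard $\Omega_y$ as a subset of $R^n$ and put $D_i=\{x\in\Omega_y:g_i\le0\}$. Among $V,D_1,\dots,D_m$ choose a minimal subfamily with empty intersection. By Helly's theorem it has at most $n+1$ members. Let $I$ index the sets $D_i$ that belong to it. If $|I|\le n$, the corresponding unit vectors serve as the multipliers.

Otherwise the subfamily consists of exactly $n+1$ sets $D_i$. By minimality, for each $i\in I$ there is a point $a_i$ lying in all $D_l$ with $l\in I\setminus\{i\}$. The convex hull $\Delta$ of these points is a compact subset of $\Omega_y$. Hence the lower semicontinuous function $\max_{i\in I}g_i$ has a positive minimum $\epsilon$ on $\Delta$.

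The $n+2$ convex sets $\Delta$ and $D_i^\epsilon=\{x\in\Omega_y:g_i<\epsilon\}$, $i\in I$, therefore have empty intersection. By Helly's theorem, so do some $n+1$ of them. But if $D_i^\epsilon$ is omitted, the remaining sets contain $a_i$. Thus the sets $D_i^\epsilon$ alone have empty intersection. Lemma 1, applied to $(g_i)_{i\in I}$, gives a single multiplier vanishing outside $I$ with $\lambda'G\ge\epsilon$ on $\Omega_y$.

THEOREM 3. *In the scalar case, let $n\ge1$, let the $g_i$ be lower semicontinuous, and let $f$ be any quasi-convex function. Then problem* (1) *has*
$$\max\{nh,\ (n+1)(h-1)\}\tag{4}$$
*exact multipliers. It has $nh$ exact multipliers if, for some $\epsilon>0$, the $y$-components of the points of $U$ with $G<\epsilon e$ form a bounded set. In particular this is so if $\Omega$ is bounded.*

*Proof.* A block now means a nonempty set of at most $n$ multipliers. For each $y\in S$, apply Lemma 4 to the section of $U$ over $y$. This gives a block $M_y$ that removes $y$ and is supported on a set $I_y$ of at most $n+1$ indices.

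Suppose first that there are finitely many blocks such that each point of $S$ is removed by one of them. As at the end of the proof of Theorem 1, at most $h$ of these blocks suffice, and we obtain $nh$ exact multipliers.

This case occurs under the boundedness assumption. To see this, enclose the bounded set in an open cube $|y_i|<r$. Apply Lemma 1 to each of the $2d$ convex sets $\{w\in U:\pm y_i\ge r\}$. The resulting multipliers remove all points outside the cube. The finitely many points of $S$ inside the cube are removed by their blocks $M_y$.

Suppose now that no finite collection of blocks suffices. For $r=1,2,\dots$ let $B_r$ be the closed ball of radius $r$ about the origin. The ball $B_r$ and the finitely many sets $C(M_y)$, $y\in S\cap B_r$, have no common point in $S$. Choose at most $h$ of these sets that still have none. By the present supposition, $B_r$ must be one of them. Hence at most $h-1$ of the blocks $M_y$ suffice to remove the points of $S\cap B_r$.

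Let $J_r$ be the union of the index sets $I_y$ of these blocks, so that $|J_r|\le(n+1)(h-1)$. The inequalities $g_i\le0$, $i\in J_r$, imply all the inequalities of these blocks. They therefore have no common solution in $U$ with $y\in S\cap B_r$. Since $m$ is finite, one set $J$ occurs as $J_r$ for infinitely many $r$. The unit vectors indexed by $J$ are then exact.

The number (4) equals $nh$ whenever $n\ge h-1$.

**5. Duality.** If the optimal value is only to be approached, the factor $n$ is often unnecessary. We return to a general cone $P$, with no semicontinuity assumptions. Define the primal function
$$\omega(t)=\inf\{f(w):w\in\Omega,\ y\in S,\ G(w)\le te\},\tag{5}$$
and let the dual function $\mu(\lambda_1,\dots,\lambda_h)$ be the infimum in (2) with $K=h$.

THEOREM 4. *For every quasi-convex $f$,*
$$\lim_{t\downarrow0}\omega(t)\ \le\ \sup\mu(\lambda_1,\dots,\lambda_h)\ \le\ \mu_0,\tag{6}$$
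*where the supremum is over all $h$-tuples of multipliers.*

*Proof.* The second inequality holds because (2) is a relaxation of (1). For the first, let $c$ be a real number less than the limit, and choose $t>0$ with $\omega(t)>c$. The $y$-components of the points with $f<c$ and $G<te$ form a convex set that does not meet $S$. Take $S_1,\dots,S_h$ from Lemma 2. By Lemma 1 there is a multiplier with $\lambda_j'G\ge t$ on $\{w\in\Omega:f(w)<c,\ y\in\operatorname{conv}S_j\}$. Thus every $w$ with $f(w)<c$ and $y\in S$ violates a constraint of (2), and $\mu(\lambda_1,\dots,\lambda_h)\ge c$.

In the scalar case, if $\Omega$ is compact and $f$ and the $g_i$ are lower semicontinuous, then $\omega$ is right continuous at $0$ and (6) is an equality. For $d=0$ this is the familiar absence of a surrogate duality gap [2]. Even for such problems, attaining the value may require $nh$ multipliers, as we now show.

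**6. Lower bounds.** All examples are in the scalar case. The following test is used twice.

LEMMA 5. *Suppose that for each index $i$ and all small $s>0$ there is a point $w\in U$ with $y\in S$ such that*
$$g_l(w)\le0\ \ (l<i),\qquad g_i(w)\le s^2,\qquad g_l(w)\le-s/2\ \ (l>i).\tag{7}$$
*Then no collection of fewer than $m$ multipliers is exact.*

*Proof.* Some $z\ne0$ is orthogonal to all the given multipliers. Scale it so that its first nonzero component is $z_i=1$. For small $s$, the point in (7) satisfies $G(w)\le s^2z$. It is therefore feasible for (2), while $f(w)<\mu_0$.

THEOREM 5. *Let $S$ be any discrete set with finite Helly number $h\ge2$.*

(a) *There is a problem with $n=1$, a polytope $\Omega$, and affine $f$ and $G$, such that the following holds for every right-hand side $b$ in a nonempty open set. The system $G<b$ has a solution over each point of $S_0$, but $h-1$ multipliers are never exact.*

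(b) *For each $n\ge1$ there is a problem with a polytope $\Omega$, linear $f$ and convex quadratic $g_i$ in which fewer than $nh$ multipliers are never exact. In this problem $G<0$ has a solution in $\Omega$, and* (ii) *holds with $k=n$.*

*Proof.* By a theorem of Hoffman [10], there is a polytope $\Pi$ with $h$ vertices $p_1,\dots,p_h\in S$ that contains no other point of $S$. For $S=Z^d$ one may take the unit cube. Choose affine functions $\delta_i$ with $\delta_i(p_i)=0$ and $\delta_i(p_j)\ge1$ for $j\ne i$.

For (a), let
$$\Omega=[0,2]\times\Pi,\qquad f=x,\qquad g_i=1-x-4\delta_i(y)\quad(1\le i\le h),$$
and let $b\in(-1,1)^h$. The points $(2,p_i)$ satisfy $G<b$, and the optimal value is $\min_i(1-b_i)>0$. A multiplier has at most one component greater than $1/2$. Given $h-1$ multipliers, there is therefore an index $i$ at which all of them have component at most $1/2$. Each of them satisfies
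$$\lambda'G(0,p_i)\le\tfrac12-\tfrac32=-1<\lambda'b.$$
The surrogate problem thus has value $0$.

For (b) we use the chain of squares familiar from the theory of error bounds [15]. With the convention $x_0=0$, let
$$\Omega=[-1,1]^n\times\Pi,\qquad f=-x_n,\qquad g_{il}=x_l^2-x_{l-1}-3\delta_i(y)\quad(1\le i\le h,\ 1\le l\le n).$$
Over $p_i$ the constraints force $x=0$, and this point is feasible. Hence $\mu_0=0$. The point with $x=0$ and $y$ the barycenter of the $p_i$ satisfies $G<0$. Since $S_0$ is finite, Lemma 4 gives (ii) with $k=n$.

Order the $nh$ constraints lexicographically. Given $(i,l)$ and $0<s\le1/2$, take $y=p_i$ and
$$x_1=\dots=x_{l-1}=0,\qquad x_l=\dots=x_n=s.\tag{8}$$
Here $f=-s<0$ and $g_{il}=s^2$. The earlier constraints with first index $i$ vanish, and the later ones equal $s^2-s\le-s/2$. All other constraints are at most $s^2-3$. Thus (7) holds, and Lemma 5 applies.

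Part (a) shows that $h$ cannot be lowered in the corollary or in Theorems 2 and 4. Part (b) shows that $kh$ cannot be lowered in Theorem 1 for any $k$, and that $nh$ cannot be lowered in Theorem 3. Whether $nh$ always suffices in Theorem 3 for unbounded problems with $n<h-1$ is not settled here.

It is not enough to impose (ii) only on the points of $S_0$. The following example is in the spirit of the unbounded example of [8]. Let $S=Z^2$, $\Omega=R^n\times R^2$, $f=y_1$ and $c=2^{-y_2}/3$, and take
$$g_1=x_1^2-y_1,\qquad g_l=x_l^2-x_{l-1}\ \ (2\le l\le n),\qquad g_{n+1}=c-x_n.$$
Over a lattice point the system is solvable if and only if $c^{2^n}\le y_1$, so $\mu_0=1$. Equality cannot occur, because $c^{2^n}$ is not an integer. Hence a solvable system has a strict solution. An unsolvable one satisfies (B), because $\{x:G(x,y)\le e\}$ is compact. Every lattice point therefore has order at most $1$.

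Now take $y_1=0$ and $y_2$ so large that $c\le s^2$. The points (8), together with $x=0$ for the last index, satisfy (7). So all $n+1$ multipliers are needed, although $h=4$ and $n$ is arbitrary.

Finally, (i) cannot be omitted from Theorem 2, even for $d=0$. Let
$$\Omega=\{x\in R^2:x_1\le0<x_2\}\cup\{0\},\qquad G(x)=x,$$
and let $f(x)=-x_1/x_2$ for $x\ne0$, with $f(0)=0$. This function is quasi-convex. For $b_1<0<b_2$ the optimal value is $-b_1/b_2>0$, and the ray $\{tb:t>0\}$ lies in the closure of $U$. An exact multiplier would satisfy $\lambda'(tb-b)\ge0$ for all $t>0$, and hence $\lambda'b=0$. But then the point $0\in U$ would satisfy the surrogate constraint. A single multiplier thus fails on an open set of right-hand sides.

## REFERENCES

[1] D. G. Luenberger, *Quasi-convex programming*, SIAM J. Appl. Math., 16 (1968), pp. 1090–1095.

[2] H. J. Greenberg and W. P. Pierskalla, *Surrogate mathematical programming*, Operations Res., 18 (1970), pp. 924–939.

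[3] J.-P. Penot and M. Volle, *Surrogate programming and multipliers in quasi-convex programming*, SIAM J. Control Optim., 42 (2004), pp. 1994–2003.

[4] S. Suzuki and D. Kuroiwa, *Necessary and sufficient constraint qualification for surrogate duality*, J. Optim. Theory Appl., 152 (2012), pp. 366–377.

[5] F. Glover, *Surrogate constraint duality in mathematical programming*, Operations Res., 23 (1975), pp. 434–451.

[6] B. Müller, G. Muñoz, M. Gasse, A. Gleixner, A. Lodi and F. Serrano, *On generalized surrogate duality in mixed-integer nonlinear programming*, Math. Program., 192 (2022), pp. 89–118.

[7] M. Baes, T. Oertel and R. Weismantel, *Duality for mixed-integer convex minimization*, Math. Program., 158 (2016), pp. 547–564.

[8] A. Santana and S. S. Dey, *Some cut-generating functions for second-order conic sets*, Discrete Optim., 24 (2017), pp. 51–65.

[9] A. Basu, M. Conforti, G. Cornuéjols, R. Weismantel and S. Weltge, *Optimality certificates for convex minimization and Helly numbers*, Oper. Res. Lett., 45 (2017), pp. 671–674.

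[10] A. J. Hoffman, *Binding constraints and Helly numbers*, Ann. New York Acad. Sci., 319 (1979), pp. 284–288.

[11] G. Averkov and R. Weismantel, *Transversal numbers over subsets of linear spaces*, Adv. Geom., 12 (2012), pp. 19–28.

[12] K. Fan, I. Glicksberg and A. J. Hoffman, *Systems of inequalities involving convex functions*, Proc. Amer. Math. Soc., 8 (1957), pp. 617–622.

[13] J.-P. Doignon, *Convexity in cristallographical lattices*, J. Geometry, 3 (1973), pp. 71–85.

[14] G. Averkov, *On maximal S-free sets and the Helly number for the family of S-convex sets*, SIAM J. Discrete Math., 27 (2013), pp. 1610–1624.

[15] J. F. Sturm, *Error bounds for linear matrix inequalities*, SIAM J. Optim., 10 (2000), pp. 1228–1248.
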